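# A Short Proof of Tightness and Consistency for the Cochran–Mantel–Haenszel Variance Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit variance estimation in balanced experiments with binary responses, fixed covariates and random potential outcomes. Azriel, Krieger and Kapelner proved that the Cochran–Mantel–Haenszel (CMH) variance estimator is asymptotically tight under local alternatives if the design covariance matrix has bounded eigenvalues, and consistent if it also has bounded absolute row sums. We obtain both conclusions from one finite-sample bound on the mean squared error. The proof codes the responses as signs, fixes the allocation and applies Pythagoras' theorem. It also shows that the row-sum assumption is unnecessary. We include short proofs of the two companion theorems, on the optimality of blocking and on the exact bias of the estimator.

## 1 Introduction

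An even number $n$ of subjects, with fixed covariates $x_1,\dots,x_n\in\mathbb R^p$, are to be divided between treatment and control. The *design* is a random vector $W\in\{-1,+1\}^n$, where $W_i=+1$ means that subject $i$ is treated. It is *balanced* if $\mathbf 1^\top W=0$ almost surely and $\mathbb E[W]=0$. The simplest example is the balanced complete randomization design (BCRD), which is uniform over all equal splits.

We work in Neyman's nonparametric model. The potential outcomes $Y_{T,i}\sim\text{Bernoulli}(p_{T,i})$ and $Y_{C,i}\sim\text{Bernoulli}(p_{C,i})$ are independent of one another and of $W$, and the response $Y_i$ is the one selected by $W_i$. The average effect $\tau:=\frac1n\sum_i(p_{T,i}-p_{C,i})$ is estimated by the difference in means $\hat\tau$. Its variance is estimated by a quadratic form that goes back to Cochran (1954) and Mantel and Haenszel (1959):

$$
\hat\tau:=\frac2n W^\top Y,\qquad V_{CMH}:=\frac4{n^2}Y^\top\Sigma Y,\qquad\text{where }\Sigma:=\mathbb E[WW^\top].
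$$

The variance of $\hat\tau$ was computed by Kapelner et al. (2023). For blocking designs, Azriel et al. (2026a) proved $L^2$ convergence of $nV_{CMH}$ under local alternatives, using the block structure. Glimm (2026) studies the CMH test with a fixed number of strata of random sizes.

General balanced designs were treated by Azriel et al. (2026b), henceforth AKK. Their main result, Theorem 3, gives tightness and consistency of $V_{CMH}$, and theirs is the only earlier proof known to us. Tightness is derived there from an exact bias formula and the Fan–Horn inequality. For consistency, the variance of $V_{CMH}$ is split by conditioning on $W$. One part is bounded by a computation from Azriel et al. (2024). The other is expanded into nine fourfold sums of covariances, which are controlled through the absolute row sums of $\Sigma$.

Our aim is a simpler proof of that theorem. Like AKK, we condition on $W$. We then compare $V_{CMH}$ directly with its target $\operatorname{Var}[\hat\tau]$ and find that the two are close *for every allocation*. The fluctuation of $V_{CMH}$ between allocations therefore needs no separate analysis, and neither does its bias. Our theorems are numbered as in AKK. The entire proof of Theorem 3 is in Sections A.1 and A.4, and it relies on none of the cited papers.

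## 2 Theoretical Results

### 2.1 Setup

Let $\lambda$ be the largest eigenvalue of $\Sigma$, let $\|\cdot\|$ be the Euclidean norm, and let $\odot$ be the entrywise product. Put

$$
S:=2Y-\mathbf 1,\qquad a:=p_T+p_C-\mathbf 1,\qquad d:=p_T-p_C,\qquad A:=\Sigma-I .
$$

In AKK's notation, $d=2\eta$. The matrix $A$ is symmetric with zero diagonal. Given $W$, the entries of $S$ are independent signs with mean vector

$$
m:=\mathbb E[S\mid W]=a+W\odot d .
$$

In these coordinates the estimator and its target have almost the same form. Section A.1 shows that, for every balanced design,

$$
n^2V_{CMH}=n+S^\top AS,\qquad n^2\operatorname{Var}[\hat\tau]=n+a^\top Aa-\|d\|^2. \tag{1}
$$

The second identity is a rewriting of the formula of Kapelner et al. (2023).

### 2.2 Results for Blocking Designs

By Equation 1, the design affects $n\operatorname{Var}[\hat\tau]$ only through the nonnegative term $a^\top\Sigma a/n$, which equals $(p_T+p_C)^\top\Sigma(p_T+p_C)/n$. AKK's condition for asymptotic optimality is that this term tend to zero.

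A uniform blocking design splits the subjects into blocks $I_1,\dots,I_B$ of common even size $n_B=n/B$ and runs an independent BCRD in each. It is *optimal* if the partition minimizes $\sum_b\sum_{i\in I_b}\|x_i-\bar x_b\|^2$, where $\bar x_b$ is the block mean. The following theorem is proved in Section A.2.

**Theorem 1.** *Suppose that the covariates lie in a cube of side $\ell$, that $p_{T,i}=h_T(x_i)$ and $p_{C,i}=h_C(x_i)$, and that $h_T+h_C$ is $L$-Lipschitz. Then every optimal uniform blocking design satisfies*

$$
\frac1n(p_T+p_C)^\top\Sigma(p_T+p_C)\le\frac{2pL^2\ell^2}{B}\sum_{k=1}^Bk^{-2/p}.
$$

*For fixed $p$, $L$ and $\ell$, the right-hand side tends to zero as $B\to\infty$.*

### 2.3 The CMH Estimator

The next theorem gives AKK's bias formula and shows that $V_{CMH}$ is conservative. It is proved in Section A.3.

**Theorem 2.** *In Neyman's nonparametric model with a balanced design,*

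$$
\mathbb E[V_{CMH}]-\operatorname{Var}[\hat\tau]=\frac1{n^2}\,d^\top(\Sigma\odot\Sigma)\,d\ \ge 0 .
$$

### 2.4 Local Asymptotic Analysis for the CMH Estimator

Now let $p_T$, $p_C$ and the design depend on $n$. The only requirement on the alternatives is AKK's Condition 15, namely

$$
\frac1n\|d\|^2\longrightarrow0 . \tag{2}
$$

The main theorem is proved in Section A.4.

**Theorem 3.** *In Neyman's nonparametric model with a balanced design, for every even $n$, almost surely*

$$
\mathbb E\Big[\big(nV_{CMH}-n\operatorname{Var}[\hat\tau]\big)^2\,\Big|\,W\Big]\le\lambda^2\,\frac{6+9\|d\|^2}{n}. \tag{3}
$$

*In particular, if Condition 2 holds and $\lambda$ is bounded, then*

$$
n\big(\mathbb E[V_{CMH}]-\operatorname{Var}[\hat\tau]\big)\longrightarrow0,\qquad \operatorname{Var}[nV_{CMH}]\longrightarrow0,
$$

*and $nV_{CMH}-n\operatorname{Var}[\hat\tau]\to0$ in $L^2$ and in probability.*

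This contains AKK's Theorem 3, in which the variance limit and consistency also require $\max_i\sum_j|\Sigma_{ij}|$ to be bounded. That requirement is strictly stronger than bounded $\lambda$. Section A.5 gives balanced designs with $\lambda\le4$ and absolute row sums of order $\sqrt n$.

The eigenvalue condition can also be easier to check. Consider rerandomization (Morgan and Rubin, 2012), that is, BCRD conditioned on an acceptance set that has probability $q$ and is invariant under $w\mapsto-w$. This design is balanced. We use the familiar fact that such conditioning multiplies the mean of a nonnegative variable by at most $1/q$ (compare Li et al., 2018). For every unit vector $u$,

$$
u^\top\Sigma u\le\frac1q\,\mathbb E_{\rm BCRD}\big[(u^\top W)^2\big]\le\frac{n}{q(n-1)} .
$$

Hence Theorem 3 covers rerandomization whenever $q$ is bounded away from zero.

## 3 Discussion

Two observations account for the short proof. First, coding the responses as signs turns the diagonal part of $V_{CMH}$ into a constant. Given the allocation, the rest expands into orthogonal terms. Second, every allocation moves the conditional mean of $S$ the same distance $\|d\|$ from the fixed vector $a$. The allocation can therefore be handled by a deterministic inequality, and no third or fourth moments of $W$ appear.

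The bound also permits growing eigenvalues. For example, if every individual effect is uniformly $O(n^{-1/2})$, then $\|d\|$ is bounded and $\lambda=o(\sqrt n)$ suffices.

If $n\operatorname{Var}[\hat\tau]$ is bounded away from zero, the assumptions of Theorem 3 give $V_{CMH}/\operatorname{Var}[\hat\tau]\to1$ in probability. The interval $\hat\tau\pm z_{1-\alpha/2}\sqrt{V_{CMH}}$ is then asymptotically valid whenever the standardized $\hat\tau$ is asymptotically standard normal. As in AKK, normality is a separate hypothesis that must be checked for the design in question.

---

# Supporting Information

## A Proofs

### A.1 Computation of the Estimator and the Variance

We prove Equation 1. Since $W^\top\mathbf 1=0$, we have $\Sigma\mathbf 1=0$. Together with $2Y=S+\mathbf 1$ and $\|S\|^2=n$, this gives

$$
n^2V_{CMH}=S^\top\Sigma S=n+S^\top AS .
$$

Likewise, $n\hat\tau=W^\top S$. Given $W$, this is a sum of independent signs with variance $n-\|m\|^2$ and mean $W^\top m=W^\top a+\mathbf 1^\top d$. Because $\mathbb E[W]=0$, we have $\mathbb E\|m\|^2=\|a\|^2+\|d\|^2$ and $\operatorname{Var}[W^\top a]=a^\top\Sigma a$. By the law of total variance,

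$$
n^2\operatorname{Var}[\hat\tau]=n-\|a\|^2-\|d\|^2+a^\top\Sigma a=n+a^\top Aa-\|d\|^2. \qquad\square
$$

### A.2 Proof of Theorem 1

Following Kapelner et al. (2025) and AKK, we compare the optimal partition with one built from subcubes. We choose its blocks one at a time, as in the classical packing analysis of greedy matching (Avis, 1981), so that no subjects are left over.

For a partition into blocks of size $n_B$, put

$$
D:=\sum_b\sum_{\substack{i,j\in I_b\\ i<j}}\|x_i-x_j\|^2=n_B\sum_b\sum_{i\in I_b}\|x_i-\bar x_b\|^2 .
$$

An optimal partition minimizes $D$. The off-diagonal entries of $\Sigma$ equal $-1/(n_B-1)$ within blocks and zero elsewhere. Hence, with $u:=p_T+p_C$,

$$
u^\top\Sigma u=\frac1{n_B-1}\sum_b\sum_{\substack{i,j\in I_b\\ i<j}}(u_i-u_j)^2\le\frac{L^2D}{n_B-1}. \tag{4}
$$

Build a partition in steps $k=B,B-1,\dots,1$. At step $k$ there are $kn_B$ subjects left. Cut the cube into $\lfloor k^{1/p}\rfloor^p\le k$ equal subcubes, each of side at most $2\ell k^{-1/p}$. Some subcube contains at least $n_B$ of the remaining subjects. Remove $n_B$ of these to form a block, whose squared diameter is at most $4p\ell^2k^{-2/p}$. This partition, and hence every optimal one, satisfies

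$$
D\le\binom{n_B}{2}\,4p\ell^2\sum_{k=1}^Bk^{-2/p}.
$$

Substitute into Equation 4 and divide by $n=Bn_B$. The resulting bound is an average of the first $B$ terms of a sequence tending to zero, so it tends to zero. $\square$

### A.3 Proof of Theorem 2

Since $A$ has zero diagonal, conditional independence gives $\mathbb E[S^\top AS\mid W]=m^\top Am$. The vector $z:=W\odot d=m-a$ has mean zero and $\|z\|=\|d\|$. By Equation 1,

$$
n^2\big(\mathbb E[V_{CMH}]-\operatorname{Var}[\hat\tau]\big)=\mathbb E[z^\top Az]+\|d\|^2=\mathbb E[z^\top\Sigma z]=\sum_{i,j}\Sigma_{ij}^2d_id_j .
$$

This is nonnegative because $z^\top\Sigma z\ge0$. $\square$

### A.4 Proof of Theorem 3

Condition on $W$ and put $\varepsilon:=S-m$. The $\varepsilon_i$ are independent, with mean zero and variance $1-m_i^2\le1$. Substituting $S=m+\varepsilon$ into Equation 1 gives

$$
n^2\big(V_{CMH}-\operatorname{Var}[\hat\tau]\big)=R+2\sum_i(Am)_i\,\varepsilon_i+2\sum_{i<j}A_{ij}\,\varepsilon_i\varepsilon_j,
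$$

where $R:=(m-a)^\top A(m+a)+\|d\|^2$ is constant given $W$. This is the quadratic case of the decomposition of Hoeffding (1948).

The variables $1$, $\varepsilon_i$ and $\varepsilon_i\varepsilon_j$ $(i<j)$ have second moments at most $1$. They are orthogonal, because a product of two distinct ones contains some $\varepsilon_i$ to exactly the first power. Therefore

$$
n^2\,\mathbb E\Big[\big(nV_{CMH}-n\operatorname{Var}[\hat\tau]\big)^2\,\Big|\,W\Big]\le R^2+4\|Am\|^2+2\operatorname{tr}(A^2). \tag{5}
$$

Since $\Sigma$ is positive semi-definite with unit diagonal, $\lambda\ge1$ and the eigenvalues of $A$ lie in $[-1,\lambda-1]\subseteq[-\lambda,\lambda]$. The vectors $a$, $d$ and $m$ have entries in $[-1,1]$, so their norms are at most $\sqrt n$. Also $\|m-a\|=\|d\|$. Hence

$$
|R|\le2\lambda\sqrt n\,\|d\|+\sqrt n\,\|d\|\le3\lambda\sqrt n\,\|d\|,\qquad \|Am\|^2\le\lambda^2n,\qquad\operatorname{tr}(A^2)\le\lambda^2n .
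$$

Inserting these bounds into Equation 5 proves Equation 3.

Finally, average Equation 3 over $W$. Mean squared error is squared bias plus variance, so

$$
\Big(n\big(\mathbb E[V_{CMH}]-\operatorname{Var}[\hat\tau]\big)\Big)^2+\operatorname{Var}[nV_{CMH}]\le\lambda^2\,\frac{6+9\|d\|^2}{n}.
$$

Under Condition 2 with $\lambda$ bounded, the right-hand side tends to zero. This gives all the stated limits. $\square$

### A.5 A Design with Bounded Eigenvalues and Unbounded Row Sums

Let $k$ be a power of two and let $H$ be a $k\times k$ Hadamard matrix, so that $H_{ij}=\pm1$ and $HH^\top=kI$. For $g\sim N(0,I_k)$, put

$$
U:=\big(\operatorname{sign}(g),\operatorname{sign}(Hg)\big),\qquad W:=(U,-U).
$$

Then $W$ is a balanced design on $n=4k$ subjects.

Sheppard's classical formula states that the signs of two centered, jointly normal variables with correlation $\rho$ have covariance $\frac2\pi\arcsin\rho$. The entries of $Hg$ are independent, and the correlation of $(Hg)_i$ with $g_j$ is $H_{ij}/\sqrt k$. Thus

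$$
\mathbb E[UU^\top]=\begin{pmatrix}I&cH^\top\\ cH&I\end{pmatrix},\qquad c:=\frac2\pi\arcsin\frac1{\sqrt k}.
$$

This matrix has eigenvalues $1\pm c\sqrt k$. Since $t\le\arcsin t\le\pi t/2$ on $[0,1]$, we have $2/\pi\le c\sqrt k\le1$. It follows that $\lambda=2(1+c\sqrt k)\le4$, whereas every absolute row sum of $\Sigma$ equals $2(1+ck)\ge\frac2\pi\sqrt n$. $\square$
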